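# A Short Convergence Proof for a Split Equilibrium and Fixed Point Algorithm in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of strong convergence for the algorithm of Wang and Chen, which treats a split equilibrium problem together with finitely many asymptotically nonexpansive mappings that are uniformly asymptotically regular on bounded sets. Their three summability conditions and their extra semicontinuity assumption are not needed. Under their remaining hypotheses, the proof covers every step size $\gamma>0$ with $\gamma\|A\|^2<2$, where $A$ is the linear operator of the split problem. An example shows that the conclusion can fail for each larger step size, including those allowed by a literal reading of the original statement.

2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H09.

*Keywords.* split equilibrium problem; asymptotically nonexpansive mapping; viscosity approximation.

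## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathbb N=\{1,2,\dots\}$. Following Goebel and Kirk [1], a mapping $T:C\to C$ is *asymptotically nonexpansive* with sequence $\{k_n\}\subset[1,\infty)$ if $k_n\to1$ and each power $T^n$ is $k_n$-Lipschitz. We write $Fix(T)$ for its fixed point set. We call $T$ *uniformly asymptotically regular on bounded sets* if

$$\lim_{n\to\infty}\sup_{x\in K}\|T^{n+1}x-T^nx\|=0\quad\text{for every bounded }K\subset C.\tag{Γ}$$

For a bifunction $F:C\times C\to\mathbb R$, the equilibrium problem [2] asks for a point of

$$EP(F)=\{w\in C: F(w,y)\ge0,\ \forall y\in C\}.$$

Building on the split variational inequalities of Censor, Gibali and Reich [3], Kazmi and Rizvi [4] studied in 2013 the *split equilibrium problem*. Its data are bifunctions $F$ on $C\subset H_1$ and $G$ on $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$. Its solution set is

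$$\Omega=\{w\in EP(F): Aw\in EP(G)\}.$$

In 2017, Wang and Chen [5] proposed the viscosity iteration

$$u_n=T^F_{r_n}\big(I-\gamma A^*(I-T^G_{s_n})A\big)x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}{l}\sum_{i=1}^lT_i^nu_n.$$

Here $T^F_{r_n}$ and $T^G_{s_n}$ are resolvents, $f$ is a contraction, and $T_1,\dots,T_l$ are asymptotically nonexpansive mappings satisfying (Γ). Their Theorem 3.1 asserts strong convergence to a common fixed point lying in $\Omega$. Their argument first treats $\|x_{n+1}-x_n\|$ and then several residuals in turn, and it rests on six quoted lemmas. We know of no other proof of that theorem.

For related iterations there is a shorter method, which examines only the indices at which the distance to the solution almost fails to decrease. It goes back to Maingé [6]; see also Saejung and Yotkaew [7]. The closest results of this kind known to us are those of Aoyama and Kohsaka [8] and, for equilibrium and split problems, of Sulaver [9]. They rely on the iterated mappings being strongly quasinonexpansive: a point whose distance to a fixed point is almost preserved must be almost fixed. The powers $T_i^n$ need not have this property, as $Tx=|x|$ on $\mathbb R$ shows.

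In this paper we adapt that method by measuring progress from $u_n$ to $u_{n+1}$, instead of from $x_n$ to $x_{n+1}$. After this shift, one expansion of a square produces all the residuals at once, and all of them refer to the same point $x_{n+1}$. We therefore never estimate $x_{n+1}-x_n$ or $T_i^nu_n-u_n$, never compare resolvents with different parameters, and need no lemma on real sequences. The proof requires $\gamma\|A\|^2<2$. This includes every step size for which the statement in [5] is true; see Remark 3.1.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. If $S\subset H$ is nonempty, closed and convex, the metric projection $P_S$ is nonexpansive, and $z=P_Sx$ satisfies

$$\langle z-x,w-z\rangle\ge0,\quad\forall w\in S.\tag{2.1}$$

We impose the usual conditions on a bifunction $F:C\times C\to\mathbb R$. For all $x,y,w\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

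(A3) $\limsup_{\theta\downarrow0}F(\theta w+(1-\theta)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for each $x\in H$ and $t>0$ there is exactly one $v\in C$ such that

$$F(v,y)+\frac1t\langle y-v,v-x\rangle\ge0,\quad\forall y\in C;\tag{2.2}$$

see [2, 10]. This point is denoted by $T_t^Fx$. We need this result only so that the algorithm is defined.

The next two lemmas record standard facts, which we prove in full. The first uses Minty's argument; compare [2, 10]. In the second, part (1) is due to Goebel and Kirk [1]. Part (2) combines Opial's demiclosedness argument (compare [11]) with a use of (Γ) that is familiar from viscosity methods for nonexpansive families (compare [12]).

**Lemma 2.1** *Let $F$ satisfy* (A1)–(A4). *Then:*

(1) *$EP(F)$ is closed and convex;*

(2) *$\langle x-T_t^Fx,\,T_t^Fx-p\rangle\ge0$ for all $x\in H$, $t>0$ and $p\in EP(F)$;*

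(3) *if $\inf_n t_n>0$, $y_n\rightharpoonup w$ and $y_n-T^F_{t_n}y_n\to0$, then $w\in EP(F)$.*

*Proof.* We claim that

$$EP(F)=\{w\in C:F(y,w)\le0,\ \forall y\in C\}.\tag{2.3}$$

The inclusion $\subset$ follows from (A2). Let $w$ belong to the right side, let $y\in C$, and put $w_\theta=\theta y+(1-\theta)w$ for $0<\theta<1$. Then

$$0=F(w_\theta,w_\theta)\le\theta F(w_\theta,y)+(1-\theta)F(w_\theta,w)\le\theta F(w_\theta,y),$$

so $F(w,y)\ge0$ by (A3). This proves (2.3), and (1) follows from (A4).

For $v=T_t^Fx$, (2.2) and (A2) give

$$F(y,v)\le\frac1t\langle y-v,v-x\rangle,\quad\forall y\in C.\tag{2.4}$$

Taking $y=p$ proves (2). In (3), we have $T^F_{t_n}y_n\rightharpoonup w$, so $w\in C$. Since $F(y,\cdot)$ is weakly lower semicontinuous, (2.4) gives $F(y,w)\le\liminf_nF(y,T^F_{t_n}y_n)\le0$ for every $y\in C$. Now apply (2.3). □

**Lemma 2.2** *Let $T:C\to C$ be asymptotically nonexpansive. Then:*

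(1) *$Fix(T)$ is closed and convex;*

(2) *if $T$ satisfies* (Γ), *$\{u_n\}\subset C$ is bounded, and $T^nu_n\rightharpoonup w$ along a subsequence, then $w\in Fix(T)$.*

*Proof.* Since $T$ is continuous, $Fix(T)$ is closed and contains every $w\in C$ with $T^mw\to w$.

(1) Let $w=\theta p+(1-\theta)q$ with $p,q\in Fix(T)$ and $0<\theta<1$. Then

$$\begin{aligned}\|T^mw-w\|^2&=\theta\|T^mw-p\|^2+(1-\theta)\|T^mw-q\|^2-\theta(1-\theta)\|p-q\|^2\\&\le(k_m^2-1)\theta(1-\theta)\|p-q\|^2\to0.\end{aligned}$$

(2) All limits in $n$ are taken along the subsequence. Put $q_n=T^nu_n$ and $R=\limsup_n\|q_n-w\|^2<\infty$. For fixed $m$, applying (Γ) $m$ times gives $T^mq_n-q_n=T^{n+m}u_n-T^nu_n\to0$. As $q_n\rightharpoonup w$, we have $w\in C$ and

$$R+\|w-T^mw\|^2=\limsup_n\|q_n-T^mw\|^2=\limsup_n\|T^mq_n-T^mw\|^2\le k_m^2R.$$

Hence $T^mw\to w$. □

## 3. Main Results

**Theorem 3.1** *Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Suppose that $F:C\times C\to\mathbb R$ and $G:Q\times Q\to\mathbb R$ satisfy* (A1)–(A4), *that $f:C\to C$ is a contraction with constant $\rho\in[0,1)$, and that $T_1,\dots,T_l:C\to C$ are asymptotically nonexpansive with sequence $\{k_n\}$ and satisfy* (Γ). *Assume that*

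$$S=\Omega\cap\bigcap_{i=1}^lFix(T_i)\ne\emptyset.$$

*Starting from any $x_1\in C$, let*

$$\begin{cases}u_n=T^F_{r_n}\big(I-\gamma A^*(I-T^G_{s_n})A\big)x_n,\\[2pt] x_{n+1}=\alpha_nf(x_n)+\dfrac{1-\alpha_n}{l}\displaystyle\sum_{i=1}^lT_i^nu_n,\quad n\in\mathbb N,\end{cases}\tag{3.1}$$

*where $\inf_nr_n>0$, $\inf_ns_n>0$, $\gamma>0$, $\gamma\|A\|^2<2$, and $\{\alpha_n\}\subset(0,1)$ satisfies*

(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$(k_n-1)/\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_Sf(z)$.*

**Remark 3.1.** In [5] it is also assumed that $G$ is upper semicontinuous in its first argument and that $\{\alpha_n\}$, $\{r_n\}$, $\{s_n\}$ have bounded variation. The step size there satisfies $0<\gamma\le1/L^2$. The computation in [5, Remark 3.1] uses $L$ as an upper bound for $\|A\|$. With that meaning $\gamma\|A\|^2\le1$, and Theorem 3.1 contains the whole result.

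The printed statement, however, defines $L$ as the spectral radius of $A^*A$, that is, $L=\|A\|^2$. With this meaning, Theorem 3.1 covers all cases except $0<L\le1/2$ with $2/L\le\gamma\le1/L^2$. For every such pair $(L,\gamma)$ the printed statement is false, by Example 3.1 below.

*Proof of Theorem 3.1.* By Lemmas 2.1(1) and 2.2(1), $S$ is closed and convex. So $P_Sf$ is a contraction of $C$ and has a unique fixed point $z$, which lies in $S$. Put

$$e_n=(I-T^G_{s_n})Ax_n,\qquad y_n=x_n-\gamma A^*e_n,\qquad c=\gamma(2-\gamma\|A\|^2)>0,$$

so that $u_n=T^F_{r_n}y_n$.

We begin with the usual estimates for the resolvent steps and for boundedness (compare [4, 5]). Lemma 2.1(2) for $G$ gives $\langle e_n,Ax_n-Az\rangle\ge\|e_n\|^2$, and hence $\|y_n-z\|^2\le\|x_n-z\|^2-c\|e_n\|^2$. For $F$ it gives $\|u_n-z\|^2+\|y_n-u_n\|^2\le\|y_n-z\|^2$. Therefore

$$\|u_n-z\|^2+\|y_n-u_n\|^2+c\|e_n\|^2\le\|x_n-z\|^2.\tag{3.2}$$

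Also, by (3.1),

$$\|x_{n+1}-z\|\le\alpha_n\big(\rho\|x_n-z\|+\|f(z)-z\|\big)+(1-\alpha_n)k_n\|u_n-z\|.\tag{3.3}$$

Let $\eta=(1-\rho)/2$. For large $n$ we have $k_n-1\le\eta\alpha_n$, and then (3.2) and (3.3) give

$$\|x_{n+1}-z\|\le(1-\eta\alpha_n)\|x_n-z\|+\alpha_n\|f(z)-z\|\le\max\{\|x_n-z\|,\ \|f(z)-z\|/\eta\}.$$

Thus $\{x_n\}$, $\{u_n\}$ and $\{f(x_n)\}$ are bounded.

Next we derive the main inequality. Put

$$a_n=\|u_n-z\|^2,\qquad b_n=\langle x_{n+1}-f(x_n),\,x_{n+1}-z\rangle,\qquad\beta_n=\frac{\alpha_n}{1-\alpha_n}.$$

By (3.1), $\frac1l\sum_{i}(T_i^nu_n-x_{n+1})=\beta_n(x_{n+1}-f(x_n))$. Expanding about $x_{n+1}$ and using (3.2) at the index $n+1$, we obtain

$$\begin{aligned}k_n^2a_n\ge\frac1l\sum_{i=1}^l\|T_i^nu_n-z\|^2&=\|x_{n+1}-z\|^2+2\beta_nb_n+\frac1l\sum_{i=1}^l\|T_i^nu_n-x_{n+1}\|^2\\&\ge a_{n+1}+2\beta_nb_n+D_n,\end{aligned}\tag{3.4}$$

where

$$D_n=\|y_{n+1}-u_{n+1}\|^2+c\|e_{n+1}\|^2+\frac1l\sum_{i=1}^l\|T_i^nu_n-x_{n+1}\|^2.$$

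Now suppose, for a contradiction, that $\lambda=\limsup_n\|x_n-z\|>0$. Fix $\varepsilon\in(\rho\lambda,\lambda)$, and put

$$\delta=\varepsilon(\varepsilon-\rho\lambda)>0,\qquad J=\big\{n\in\mathbb N: a_{n+1}>\max\{\varepsilon^2,\ a_n-\delta\beta_n\}\big\}.$$

The set $J$ is infinite. Indeed, if it contained no $n\ge N$, induction would give

$$a_{n+1}\le\max\Big\{\varepsilon^2,\ a_N-\delta\sum_{j=N}^n\beta_j\Big\},\quad n\ge N.$$

Since $\sum_j\beta_j=\infty$, we would have $\|u_n-z\|\le\varepsilon$ for large $n$. Then (3.3) would give $\lambda\le\varepsilon$, contrary to the choice of $\varepsilon$.

For $n\in J$ we have $a_n-a_{n+1}<\delta\beta_n$, so (3.4) and (ii) yield

$$\frac{D_n}{\beta_n}+2b_n\le\delta+\frac{k_n^2-1}{\beta_n}\,a_n=\delta+o(1).\tag{3.5}$$

Choose a subsequence of $J$ along which $x_{n+1}$ converges weakly, say to $w$. All remaining limits are taken along it. Since $\{b_n\}$ is bounded and $\beta_n\to0$, (3.5) forces $D_n\to0$. Consequently:

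- $T_i^nu_n\rightharpoonup w$ for each $i$, so $w\in Fix(T_i)$ by Lemma 2.2(2);
- $Ax_{n+1}\rightharpoonup Aw$ and $e_{n+1}\to0$, so $Aw\in EP(G)$ by Lemma 2.1(3);
- $y_{n+1}=x_{n+1}-\gamma A^*e_{n+1}\rightharpoonup w$ and $y_{n+1}-u_{n+1}\to0$, so $w\in EP(F)$ by Lemma 2.1(3).

Hence $w\in S$. Finally, since $f$ is a $\rho$-contraction,

$$b_n\ge\|x_{n+1}-z\|\big(\|x_{n+1}-z\|-\rho\|x_n-z\|\big)+\langle z-f(z),x_{n+1}-z\rangle.$$

For $n\in J$ we have $\|x_{n+1}-z\|\ge\|u_{n+1}-z\|>\varepsilon$. Together with (2.1), this gives

$$\liminf_n b_n\ge\varepsilon(\varepsilon-\rho\lambda)+\langle z-f(z),w-z\rangle\ge\delta.$$

But (3.5) gives $\limsup_nb_n\le\delta/2$. This contradiction shows that $\lambda=0$, that is, $x_n\to z$. □

The bound on the step size cannot be relaxed, even to equality.

**Example 3.1.** Let $L,\gamma>0$ satisfy $\gamma L\ge2$. Take $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $F\equiv0$, $G\equiv0$ and $Ax=\sqrt L\,x$, so that $\|A\|^2=L$. Let $l=1$, $T_1x=|x|$, $f\equiv1$, $k_n=r_n=s_n=1$ and $\alpha_n=1/(n+1)$. Then $T_1^n=T_1$ and $S=\{0\}$. Apart from the bound on $\gamma$, all hypotheses of Theorem 3.1 and of [5, Theorem 3.1] hold. Since $T^F_{r_n}=I$ and $T^G_{s_n}=0$, the iteration reads

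$$x_{n+1}=\alpha_n+(1-\alpha_n)(\gamma L-1)|x_n|.$$

If $x_1=1$, then $x_n\ge1$ for all $n$, so $x_n\not\to0$. The choice $L=1/4$, $\gamma=16$, for instance, also satisfies the printed condition $\gamma\le1/L^2$.

Taking $l=1$, $H_2=Q=\{0\}$, $A=0$ and $G\equiv0$ in Theorem 3.1 gives a result for a single equilibrium problem.

**Corollary 3.1** *Let $C$, $F$, $f$, $\{r_n\}$, $\{\alpha_n\}$ and $\{k_n\}$ be as in Theorem 3.1. Let $T:C\to C$ be asymptotically nonexpansive with sequence $\{k_n\}$ and satisfy* (Γ). *If $Fix(T)\cap EP(F)\neq\emptyset$, then for every $x_1\in C$ the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nT^F_{r_n}x_n$$

*converges strongly to the point $z=P_{Fix(T)\cap EP(F)}f(z)$.*

When also $F\equiv0$, the resolvent is the identity on $C$, and only the fixed point problem remains.

**Corollary 3.2** *Let $C$, $f$, $T$, $\{\alpha_n\}$ and $\{k_n\}$ be as in Corollary 3.1. If $Fix(T)\ne\emptyset$, then for every $x_1\in C$ the sequence*

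$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n$$

*converges strongly to the point $z=P_{Fix(T)}f(z)$.*

**Remark 3.2.** In [5], the limit $\|x_{n+1}-x_n\|\to0$ is deduced from Suzuki's lemma [13]. That lemma concerns recursions $x_{n+1}=\theta_nx_n+(1-\theta_n)v_n$ with $0<\liminf_n\theta_n\le\limsup_n\theta_n<1$. It is applied in [5] to a recursion $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)v_n$ with $\alpha_n\to0$, which does not meet these hypotheses. The proof above does not use this step, so it also closes that gap.
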